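# Noise Addition Is Enough: How Gaussian Queries Simulate Every Pure Differentially Private Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether adding noise to low-sensitivity queries is a complete basis for pure differentially private (DP) learning. Generic private learners rely on the exponential mechanism, which appears to be a separate primitive: for selecting one of $N$ candidates, the best known noise-addition algorithm loses a factor $(\log\log N)^{11}$ against it. We prove that every $\epsilon$-DP algorithm on datasets of a given size, with a finite or infinite output space, is *exactly* a post-processing of adaptive Gaussian queries. Their expected total cost in concentrated DP is $O(\epsilon^2)$, independently of the size of the dataset and of the output space. If the cost must be bounded in every run, the worst-case price of total variation error $\beta$ with $N$ outputs is $\Theta(\epsilon^2\log\min\{N,1/\beta\})$. With Laplace noise and basic composition, the price is $\Theta(\epsilon\log\log N)$. As a consequence, we determine the optimal error of private selection with either kind of noise. This settles a problem of Steinke and answers three questions of Leeman and Manurangsi.

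## 1 Introduction

Learning from sensitive data calls for algorithms that reveal little about any one person. *Differential privacy* (DP) (Dwork et al., 2006) makes this requirement precise, and most DP algorithms are assembled from a few primitives. The simplest is noise addition: evaluate a function that changes little between neighbouring datasets, and perturb its value with Gaussian or Laplace noise.

A second primitive is the *exponential mechanism* (McSherry & Talwar, 2007), which selects a candidate of small loss. It underlies the generic private learner for finite classes (Kasiviswanathan et al., 2011) and the characterisation of pure private learnability (Beimel et al., 2019). Its error is logarithmic in the number $N$ of candidates, whereas releasing all $N$ losses with noise gives an error polynomial in $N$.

Steinke (2025) asked whether the second primitive can be replaced by the first. In his model, an algorithm sees the data only through adaptive Gaussian queries with a total budget $\rho$, measured in zero-concentrated DP (zCDP). Since $\epsilon$-DP implies $\epsilon^2/2$-zCDP (Bun & Steinke, 2016), the target error is $O(\log N/\sqrt\rho)$. Leeman & Manurangsi (2025) came within a factor $(\log\log N)^{11}$ of it. They asked whether this factor can be removed, what is possible with Laplace noise, and whether infinite candidate sets can be handled.

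We consider a stronger question. Can noise addition reproduce the whole output distribution of an arbitrary pure DP algorithm, while losing only a constant factor in the privacy parameter? Our contributions are as follows:

1. In Section 5, we prove that it can. Gaussian queries of expected cost $O(\epsilon^2)$ simulate any $\epsilon$-DP algorithm exactly, provided that either the dataset size or the number of outputs is bounded. Neither bound appears in the cost. With $N$ outputs, Laplace queries of expected cost $O(\epsilon\log\log N)$ do the same.
2. In Section 5.1, we apply this to selection and learning. We obtain expected error $O(\log N/\sqrt\rho)$ with Gaussian budget $\rho$, and $O(\log N\log\log N/\kappa)$ with Laplace budget $\kappa$.
3. In Section 6, we prove matching lower bounds. They also show where the exponential mechanism keeps an advantage: at confidence $1-\beta$, the optimal selection error of Gaussian queries is $\Theta(\log N\sqrt{\log(1/\beta)/\rho})$.

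### 1.1 Related Work

Steinke (2025) gave a binary tree algorithm with expected error $O(\log^{3/2}N/\sqrt\rho)$ for Gaussian noise and $O(\log^2N/\kappa)$ for Laplace noise. Leeman & Manurangsi (2025) improved the Gaussian bound to $O(\log N(\log\log N)^{11}/\sqrt\rho)$. To our knowledge, these are the best earlier results. We use Steinke's query, which compares the minima of two sets of candidates. We also use the observation of Leeman and Manurangsi that randomisation can create a gap between the best candidate and the rest, and that a gap makes search cheap. Both works bound the loss of the output and do not control its distribution.

For one fixed pair of neighbouring datasets, any pure DP mechanism is a post-processing of randomised response (Kairouz et al., 2015), and hence of a Gaussian observation (see Dong et al., 2022). That post-processing depends on the pair, so it is a tool for privacy accounting and does not implement the mechanism. We need one simulator that is correct on all datasets.

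The random scores we use appear in priority sampling (Duffield et al., 2007). They are a finite version of those in A\* sampling (Maddison et al., 2014) and the Poisson functional representation (Li & El Gamal, 2018). Public random candidates have also been used to compress private mechanisms (Bassily & Smith, 2015; Liu et al., 2024). There, the party choosing a candidate sees the data, whereas our simulator sees only noisy answers.

## 2 Background

This section fixes notation and collects the standard results that we need. Section 2.1 covers privacy and selection, and Section 2.2 covers the inequalities used in the lower bounds.

### 2.1 Differential Privacy and Selection

Let $\mathcal D$ be a set of datasets with a symmetric neighbour relation $\sim$. We assume that the resulting graph is connected, and write $d$ for its distance. The usual examples are $n$-tuples of records under substitution of one record, and finite multisets under addition or removal of one record. A *mechanism* $\mathcal M$ assigns to each $x\in\mathcal D$ a distribution $\pi_x$ on a standard Borel space $\mathcal Y$.

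**Definition 2.1.** $\mathcal M$ is $\epsilon$-DP if $\pi_x(A)\le e^\epsilon\pi_{x'}(A)$ for all measurable $A$ and all $x\sim x'$. The sensitivity of $h\colon\mathcal D\to\mathbb R$ is $\sup_{x\sim x'}|h(x)-h(x')|$.

A *selection instance* consists of $N\ge2$ losses $\ell_1,\dots,\ell_N$, each of sensitivity at most 1. The *error* of candidate $y$ is $\ell_y(x)-\min_{y'}\ell_{y'}(x)$.

**Theorem 2.2** (McSherry & Talwar, 2007). *The exponential mechanism $\pi_x(y)\propto e^{-\epsilon\ell_y(x)/2}$ is $\epsilon$-DP. Its expected error is at most $2\ln(N)/\epsilon$, and its error exceeds $2\ln(N/\beta)/\epsilon$ with probability at most $\beta$.*

Both error bounds hold because the error of $y$ is at most $(2/\epsilon)\ln(1/\pi_x(y))$.

### 2.2 Divergence and Concentration

The Donsker–Varadhan inequality for the Kullback–Leibler divergence states that

$$\mathbb E_Q\, g\le \mathrm{KL}(Q\|P)+\ln\mathbb E_P\, e^{g}. \tag{1}$$

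Taking $g=\mathbb 1_A\ln(1/P(A))$ gives

$$Q(A)\ln\frac1{P(A)}\le \mathrm{KL}(Q\|P)+\ln 2. \tag{2}$$

**Lemma 2.3** (Aida & Stroock, 1994; Bobkov & Ledoux, 1997). *Let $\theta\in[0,\infty)^N$ have independent exponential coordinates of mean 1. If $g$ is 1-Lipschitz in the Euclidean norm, then*

$$\mathrm{Var}\,g(\theta)\le4,\qquad \mathbb E\,e^{(g(\theta)-\mathbb Eg(\theta))/2}\le2.$$

Appendix A.1 derives these constants from the Poincaré inequality.

## 3 Noise-Addition Protocols

We use the model of Steinke (2025), in the form given by Leeman & Manurangsi (2025), rescaled so that the noise has unit scale.

**Definition 3.1.** A *protocol* has its own data-independent randomness. In round $t$, it uses this randomness and the earlier answers to choose a query $h_t\colon\mathcal D\to\mathbb R$ and a bound $\Delta_t$ on its sensitivity. It receives $h_t(x)+Z_t$, where the $Z_t$ are independent. It has no other access to $x$, and it must halt almost surely.

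1. In a *Gaussian protocol*, $Z_t\sim\mathcal N(0,1)$, and the cost of a run is $\frac12\sum_t\Delta_t^2$.
2. In a *Laplace protocol*, $Z_t$ has density $\frac12e^{-|z|}$, and the cost of a run is $\sum_t\Delta_t$.

A protocol has *budget* $b$ if every run costs at most $b$. It *simulates $\mathcal M$ within $\beta$* if, for every $x$, its output is within total variation distance $\beta$ of $\pi_x$. The simulation is *exact* if $\beta=0$.

The bound $\Delta_t$ must hold for all neighbouring pairs and for every value of the protocol's randomness, so that randomness may be public. A Gaussian protocol with budget $\rho$ is $\rho$-zCDP (Whitehouse et al., 2023), and a Laplace protocol with budget $\kappa$ is $\kappa$-DP.

A private coin can be flipped exactly with one query.

**Lemma 3.2.** *Let $u\colon\mathcal D\to\mathbb R$ have sensitivity at most $\Delta$, and let $s(u)=1/(1+e^{-u})$. With either noise, one query of sensitivity at most $2\Delta$ produces a bit that equals 1 with probability exactly $s(u(x))$.*

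*Proof.* Let $F$ be the distribution function of the noise, and put $g=F^{-1}\circ s$. Query $g(u(x))$, and output 1 if the answer is positive. By symmetry of the noise, this has probability $F(g(u(x)))=s(u(x))$.

It remains to bound
$$g'=\frac{s(1-s)}{F'(F^{-1}(s))}.$$
For Laplace noise, $F'(F^{-1}(p))=\min\{p,1-p\}$. For Gaussian noise, $p\mapsto F'(F^{-1}(p))$ has derivative $-F^{-1}(p)$, so it is concave. It vanishes at 0 and 1 and equals $(2\pi)^{-1/2}$ at $1/2$, so it is at least $\sqrt{2/\pi}\min\{p,1-p\}$. In both cases $0<g'<2$. ∎

This already gives an exact simulation, at a cost that grows with the output space.

**Corollary 3.3.** *Let $\mathcal M$ be $\epsilon$-DP with $N$ outputs, and let $L=\lceil\log_2N\rceil$. Then $\mathcal M$ can be simulated exactly with Gaussian budget $8L\epsilon^2$, and with Laplace budget $4L\epsilon$.*

*Proof.* All $\pi_x$ have the same support, since the graph is connected. Starting from this support, repeatedly split the current set into nearly equal halves $A_0,A_1$. Keep $A_1$ with probability $\pi_x(A_1)/\pi_x(A_0\cup A_1)$, and otherwise keep $A_0$. Each step is Lemma 3.2 with $u(x)=\ln(\pi_x(A_1)/\pi_x(A_0))$, which has sensitivity at most $2\epsilon$. After at most $L$ steps one output remains, and its law is $\pi_x$. ∎

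Our main construction needs bounded densities with respect to a public distribution.

**Definition 3.4.** An $\epsilon$-DP mechanism is *$K$-bounded* if there are a probability measure $\mu$ and densities $f_x=\mathrm d\pi_x/\mathrm d\mu$ such that, for all $y$ and all $x\sim x'$,
$$0<f_x(y)\le K,\qquad |\ln f_x(y)-\ln f_{x'}(y)|\le\epsilon.$$

**Lemma 3.5.** *An $\epsilon$-DP mechanism with $N$ outputs is $N$-bounded. If the neighbour graph has diameter at most $n$, then every $\epsilon$-DP mechanism is $e^{\epsilon n}$-bounded.*

*Proof.* In the first case, discard the outputs of probability zero and take $\mu$ uniform. In the second, take $\mu=\pi_{x_0}$ for a fixed $x_0$. Appendix A.2 chooses versions of the densities for which the inequalities hold at every $y$. ∎

In particular, every $\epsilon$-DP mechanism on datasets of $n$ records is $K$-bounded for some $K$.

## 4 Separating Scores from Outputs

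Fix a $K$-bounded $\epsilon$-DP mechanism with $K>1$. Without looking at the data, a protocol can draw candidates $y_1,\dots,y_m\sim\mu$ and uniform variables $U_1,\dots,U_m\in(0,1)$, all independent. Give candidate $i$ the *score*

$$v_i(x)=\min\Big\{\frac{U_i}{f_x(y_i)},\ \frac1K\Big\}, \tag{3}$$

and call it *live* if $v_i(x)<1/K$. The next lemma shows that any rule for finding a live candidate produces a sample from $\pi_x$, as long as the rule looks only at the scores.

**Lemma 4.1.** *The scores have the following properties.*

1. *For every value of $(y_i,U_i)$, the function $x\mapsto\ln v_i(x)$ has sensitivity at most $\epsilon$.*
2. *For every $x$, the scores are independent and distributed as $\min\{U_1,1/K\}$.*
3. *Let $I=\psi(v_1(x),\dots,v_m(x),Z)$ be an index, where $\psi$ is a fixed function and $Z$ is independent noise. Then $p=\Pr(I\text{ is live})$ does not depend on $x$ or on the mechanism, and*
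$$y_I\sim w\,\pi_x+(1-w)\,\mu,\qquad w=\frac{p-1/K}{1-1/K}. \tag{4}$$

*Proof.* Part 1 follows from Definition 3.4.

For $0<t\le1/K$ we have $tf_x\le1$, so for every measurable $A$,
$$\Pr(v_i(x)<t,\ y_i\in A)=\int_A t f_x(y)\,\mathrm d\mu(y)=t\,\pi_x(A). \tag{5}$$
Taking $A=\mathcal Y$ proves part 2. The joint law of the scores and $I$ therefore does not depend on $x$ or on the mechanism, and neither does $p$.

By (5), the conditional law of $y_i$ given $v_i(x)$ is $\pi_x$ when $i$ is live. Otherwise it is
$$\nu_x=\frac{\mu-\pi_x/K}{1-1/K}.$$
Conditioning also on the other scores and on $Z$ does not change this law, and it determines $I$. Hence $y_I\sim p\pi_x+(1-p)\nu_x$, which is (4). ∎

## 5 Simulating Pure DP at Constant Cost

By Lemma 4.1, the task is to find a live candidate among scores whose distribution we know. We place the candidates at the leaves of a tree and walk towards the smallest score. Each step discards competitors, which widens the gap between the smallest score and the remaining ones. A wider gap makes the next step cheaper.

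Let $G_j=2^{2^j}$, and let $J$ be the least integer with $J\ge3$ and $G_J\ge K$. Increasing $K$ if necessary, we assume that $K=G_J$.

Take a tree of depth $J$ in which each node at depth $j<J$ has $G_j^2$ children. Since $G_0=2$ and $G_{j+1}=G_j^2$, there are $G_j^2/4$ nodes at depth $j$. Thus there are $m=K^2/4$ leaves, and a node at depth $j$ has $4m/G_j^2$ leaves below it.

Label the children of each node at depth $j$ with binary words of length $n_j=16\cdot2^j$ and pairwise Hamming distance at least $n_j/4$. Such words exist by the greedy Gilbert–Varshamov argument: by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-n_j/8}<G_j^{-2}$ of all words.

**The search.** Start at the root. In phase $j=0,\dots,J-1$, do the following.

1. For each position $r\le n_j$ and bit $b$, let $V_{r,b}(x)$ be the smallest score below those children of the current node whose label has bit $b$ at position $r$. The minimum of an empty set is taken to be $1/K$.
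2. For each $r$, query
$$h_r(x)=4\cdot2^{-j}\log_2\frac{V_{r,0}(x)}{V_{r,1}(x)}. \tag{6}$$
Record the bit 1 if the answer is positive, and 0 otherwise.
3. Move to a child whose label is nearest to the recorded word, breaking ties in a fixed order.

Let $I$ be the leaf that is reached.

**Lemma 5.1.** *The search makes fewer than $16\log_2K$ queries. Its cost is at most $2304\epsilon^2$ with Gaussian noise and at most $192J\epsilon$ with Laplace noise. In both cases, $p=\Pr(I\text{ is live})$ satisfies $7/120\le p<1$.*

*Proof.* We first bound the cost. A minimum of functions of sensitivity at most $\epsilon$ has sensitivity at most $\epsilon$. By Lemma 4.1, query (6) therefore has sensitivity at most
$$4\cdot2^{-j}\cdot\frac{2\epsilon}{\ln2}\le12\cdot2^{-j}\epsilon.$$
This holds for every value of the randomness and every history. Phase $j$ makes $16\cdot2^j$ queries, so it costs at most $1152\cdot2^{-j}\epsilon^2$ with Gaussian noise and $192\epsilon$ with Laplace noise. Summing over $j$ gives the stated costs and the number of queries.

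Next we show that growing gaps occur with constant probability. For a leaf $i$, let $E_i$ be the event that

- $v_i(x)<1/(8m)$, and
- for each $j<J$, every other leaf below the depth-$j$ ancestor of $i$ has score at least $G_j/(8m)$.

All these thresholds are at most $1/K$, because $8m=2K^2$. By Lemma 4.1, the first condition has probability $1/(8m)$. The second is independent of it, and by a union bound it fails with probability at most
$$\sum_{j<J}\frac{4m}{G_j^2}\cdot\frac{G_j}{8m}=\frac12\sum_{j<J}\frac1{G_j}\le\frac12.$$
So $\Pr(E_i)\ge1/(16m)$. On $E_i$, leaf $i$ has the unique smallest score. The events $E_i$ are therefore disjoint, and their union has probability at least $1/16$.

Now fix scores for which $E_i$ holds, and suppose that phase $j$ starts at an ancestor of $i$. Let $b$ be the $r$th bit of the child leading to $i$. Then $V_{r,b}<1/(8m)$ and $V_{r,1-b}\ge G_j/(8m)$. Hence $h_r(x)>4$ if $b=1$, and $h_r(x)<-4$ if $b=0$. With either noise, the recorded bits are independent, and each is wrong with probability at most $\eta=e^{-4}/2$.

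The phase leaves the path to $i$ only if at least $n_j/8=2^{j+1}$ bits are wrong. This has probability at most
$$\binom{n_j}{n_j/8}\eta^{n_j/8}\le(8e\eta)^{2^{j+1}}\le4^{-2^{j+1}}\le16^{-(j+1)}.$$
These bounds sum to at most $1/15$. Since $i$ is live on $E_i$, we get $p\ge\frac1{16}\cdot\frac{14}{15}=\frac7{120}$.

Finally, $p<1$, because with positive probability no leaf is live. ∎

The search can end at a candidate that is not live, and a noisy query cannot detect this with certainty. However, (4) describes the resulting contamination exactly, so one rejection step removes it.

**Theorem 5.2.** *Let $\mathcal M$ be $K$-bounded and $\epsilon$-DP. With either noise, there is a protocol whose output on every dataset $x$ has law*
$$w\,\pi_x+(1-w)\,\delta_\bot,$$
*where $\bot$ denotes failure, and $w>1/20$ depends only on $J$ and the kind of noise. Its budget is $2306\epsilon^2$ with Gaussian noise and $(192J+2)\epsilon$ with Laplace noise.*

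*Proof.* Draw the candidates and run the search. The values (6) depend on $x$ and the candidates only through the scores. So $I$ is a fixed function of the scores and the noise, and Lemma 4.1 applies. The candidate $y=y_I$ has $\mu$-density $wf_x+1-w$, where, by Lemma 5.1 and $K\ge256$,
$$1>w\ge\frac7{120}-\frac1{256}>\frac1{20}.$$
The number $w$ does not depend on the data, so the protocol may use it.

Now apply Lemma 3.2 to
$$u(x)=\ln f_x(y)+\ln\frac{w}{1-w},$$
which has sensitivity at most $\epsilon$. Output $y$ if the bit is 1, and $\bot$ otherwise. The accepted outputs have $\mu$-density
$$(wf_x+1-w)\cdot\frac{wf_x}{wf_x+1-w}=wf_x.$$
The last query adds $2\epsilon^2$ or $2\epsilon$ to the cost. ∎

We call one run of this protocol an *attempt*. Repeating attempts gives our main result.

**Theorem 5.3.** *Let $\mathcal M$ be $K$-bounded and $\epsilon$-DP, and let $0<\beta\le1/2$. The following hold with absolute constants.*

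1. *A Gaussian protocol simulates $\mathcal M$ exactly with expected cost $O(\epsilon^2)$. A Laplace protocol does so with expected cost $O(J\epsilon)$, where $J=\max\{3,\lceil\log_2\log_2K\rceil\}$.*
2. *A Gaussian protocol with budget $O(\epsilon^2\log(1/\beta))$ simulates $\mathcal M$ within $\beta$.*
3. *If $\mathcal M$ has $N\ge2$ outputs, budget $O(\epsilon^2\log\min\{N,1/\beta\})$ suffices in part 2.*

*Proof.* Run independent attempts until one succeeds. The output has law $\pi_x$, and the number of attempts is geometric with mean $1/w<20$. This proves part 1.

For part 2, stop after $\lceil20\ln(1/\beta)\rceil$ attempts, and return an arbitrary output if all have failed. That happens with probability at most $\beta$. For part 3, use this protocol or the one in Corollary 3.3, whichever is cheaper. ∎

### 5.1 Selection and Learning

By Lemma 3.5, Theorem 5.3 applies to the exponential mechanism over an infinite candidate set, for datasets of any given size. This answers the question of Leeman & Manurangsi (2025) about infinite sets. The next corollary gives the upper bounds for their other two questions.

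**Corollary 5.4.** *For every selection instance with $N\ge3$ candidates, there are*

1. *a Gaussian protocol with budget $\rho$ and expected error $O(\log N/\sqrt\rho)$;*
2. *a Laplace protocol with budget $\kappa$ and expected error $O(\log N\log\log N/\kappa)$;*
3. *for each $\beta\le1/2$, a Gaussian protocol with budget $\rho$ whose error is $O(\log N\sqrt{\log(1/\beta)/\rho})$ with probability at least $1-\beta$.*

*Proof.* Let $L=\lceil\log_2N\rceil$ and $\epsilon_0>0$. For $i=1,\dots,\lceil20\ln L\rceil$, run one attempt for the exponential mechanism with parameter $\epsilon_0/i^2$, and stop at the first success. If all attempts fail, use Corollary 3.3 to sample from the exponential mechanism with parameter $\epsilon_0/L$.

Since $\sum_i i^{-2}$ converges, every run costs $O(\epsilon_0^2)$ with Gaussian noise and $O(\epsilon_0\log\log N)$ with Laplace noise.

Attempt $i$ is the first success with probability $w(1-w)^{i-1}$, and all attempts fail with probability at most $1/L$. By Theorems 2.2 and 5.2, the expected error is at most
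$$\frac{2\ln N}{\epsilon_0}\Big(\sum_{i\ge1}i^2w(1-w)^{i-1}+1\Big)\le\frac{2\ln N}{\epsilon_0}\Big(\frac2{w^2}+1\Big)=O\Big(\frac{\log N}{\epsilon_0}\Big).$$
Choosing $\epsilon_0$ to meet the budget proves parts 1 and 2. Part 3 combines Theorem 5.3 with Steinke's tree algorithm, and its proof is in Appendix A.3. ∎

These results transfer directly to learning. Suppose that an $\epsilon$-DP algorithm solves a learning problem from $n$ examples with failure probability $\gamma$. Then a Gaussian protocol with budget $O(\epsilon^2\log(1/\beta))$ solves it from the same $n$ examples with failure probability $\gamma+\beta$.

For a finite class $\mathcal H$ and a loss in $[0,1]$, applying Corollary 5.4 to the summed training losses gives expected excess risk
$$O\Big(\sqrt{\frac{\log|\mathcal H|}{n}}+\frac{\log|\mathcal H|}{n\sqrt\rho}\Big).$$
The first term is the usual uniform convergence bound, and the second matches the exponential mechanism.

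## 6 Lower Bounds for Noise Addition

We now show that the factors $\log\min\{N,1/\beta\}$ and $\log\log N$ are necessary. We use a random dataset on which the losses are spread over a range of order $\sigma\log N$, while every query of sensitivity 1 fluctuates by only $O(\sigma)$.

**Definition 6.1.** A selection instance *admits scale* $\sigma$ if there is a measurable map $\theta\mapsto x(\theta)$ from $[0,\infty)^N$ to $\mathcal D$ with
$$\ell_y(x(\theta))=-\sigma\theta_y,\qquad d(x(\theta),x(\theta'))\le\sigma(\|\theta-\theta'\|_2+1).$$

**Lemma 6.2.** *The following instances admit the stated scales.*

1. *Let $\mathcal D=\mathbb R^N$, with $x\sim x'$ when $\|x-x'\|_\infty\le1$, and let $\ell_y(x)=x_y$. This instance admits every scale $\sigma\ge1$.*
2. *Let $\mathcal D$ consist of finite multisets of records in $[-1,1]^N$ under addition or removal, and let $\ell_y(x)=\sum_{r\in x}r_y$. This instance admits every scale $\sigma\ge6N$.*

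*Proof.* For part 1, take $x(\theta)=-\sigma\theta$. Then $d(x(\theta),x(\theta'))=\lceil\sigma\|\theta-\theta'\|_\infty\rceil\le\sigma\|\theta-\theta'\|_2+1$. For part 2, we write $-\sigma\theta$ as a combination of the rows of a Hadamard matrix and use the rows as records. The details are in Appendix A.4. ∎

The first instance is the generic one: a protocol for it solves every selection instance, by composing its queries with the vector of losses. The second shows that the lower bounds also apply to ordinary datasets with additive losses.

For the rest of the section, the instance admits scale $\sigma$, the coordinates of $\theta$ are independent exponentials of mean 1, and $\hat y$ is the output of a protocol run on $x(\theta)$. For a query $h$, write $\bar h=\mathbb E\,h(x(\theta))$ for its prior mean.

**Lemma 6.3.** *If $h$ has sensitivity at most $\Delta>0$, then $W=(h(x(\theta))-\bar h)/(\sigma\Delta)$ satisfies*
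$$\mathbb EW^2\le7,\qquad \mathbb E\,e^{|W|/2}\le e^2.$$

*Proof.* The function $g(\theta)=h(x(\theta))/(\sigma\Delta)$ satisfies $|g(\theta)-g(\theta')|\le\|\theta-\theta'\|_2+1$. Hence
$$\tilde g(\theta)=\inf_{\theta'}\{g(\theta')+\|\theta-\theta'\|_2\}$$
is 1-Lipschitz, and $0\le g-\tilde g\le1$. By Lemma 2.3, the standard deviation of $g$ is at most $2+\frac12$, which gives the first bound.

Also $|W|\le|\tilde g-\mathbb E\tilde g|+1$. Applying Lemma 2.3 to $\tilde g$ and $-\tilde g$ gives $\mathbb E\,e^{|W|/2}\le4e^{1/2}\le e^2$. ∎

In the next two lemmas we may assume that the protocol has exactly $T$ rounds. The general case follows by stopping it after $T$ rounds, padding with zero queries, and letting $T\to\infty$, using bounded convergence in the first lemma and Fatou's lemma in the second.

A Gaussian protocol may learn a great deal about $\theta$, so we do not bound the mutual information. We use the divergence in the opposite direction, as in the lautum information of Palomar & Verdú (2008). It shows that the protocol has a definite chance of learning nothing useful.

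**Lemma 6.4.** *Let $A$ be the event that $\theta_{\hat y}\le1$ and $\max_y\theta_y\ge\ln N-1$. For every Gaussian protocol with budget $\rho$,*
$$\Pr(A)\ge\tfrac14e^{-14\sigma^2\rho}.$$

*Proof.* Let $P$ be the joint law of $\theta$, the protocol's randomness and the answers. Let $Q$ be the joint law when each query $h_t$ is answered by $\bar h_t+Z_t$ instead. Under $Q$, the whole run is independent of $\theta$. By the chain rule and Lemma 6.3,
$$\mathrm{KL}(Q\|P)=\sum_t\mathbb E_Q\frac{(h_t(x(\theta))-\bar h_t)^2}2\le7\sigma^2\,\mathbb E_Q\sum_t\frac{\Delta_t^2}2\le7\sigma^2\rho.$$
Independence of the coordinates gives
$$\Pr\big(\max_y\theta_y<\ln N-1\big)\le e^{-e}. \tag{7}$$
Under $Q$, the variable $\theta_{\hat y}$ is exponential with mean 1. So $Q(A)\ge1-e^{-1}-e^{-e}>1/2$, and the claim follows from (2). ∎

For a Laplace protocol, the information about $\theta$ grows at most exponentially in the cost.

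**Lemma 6.5.** *For every Laplace protocol with budget $\kappa$,*
$$\mathbb E\,\theta_{\hat y}\le4e^{2\sigma\kappa}.$$

*Proof.* Let $\mathcal F_t$ be generated by the protocol's randomness and the first $t$ answers. Let $D_t$ be the KL divergence of the posterior of $\theta$ given $\mathcal F_t$ from its prior. Then $D_0=0$, and $h_t$ and $\Delta_t$ are determined by $\mathcal F_{t-1}$.

By the chain rule, $\mathbb E[D_t\mid\mathcal F_{t-1}]-D_{t-1}$ is the mutual information between $\theta$ and answer $t$ under the current posterior. This is at most the average divergence of the answer's law given $\theta$ from any fixed law, which we take to be that of $\bar h_t+Z_t$. Two unit Laplace laws whose centres differ by $a$ have divergence at most $|a|$. Therefore
$$\mathbb E[D_t\mid\mathcal F_{t-1}]-D_{t-1}\le\mathbb E\big[\,|h_t(x(\theta))-\bar h_t|\ \big|\ \mathcal F_{t-1}\big]\le2\sigma\Delta_t(D_{t-1}+2).$$
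The last step is (1), applied to the posterior, the prior and the function $|W|/2$ from Lemma 6.3.

Since $1+a\le e^a$, the process
$$(D_t+2)\exp\Big(-2\sigma\sum_{s\le t}\Delta_s\Big)$$
is a supermartingale that starts at 2. The budget constraint then gives $\mathbb E[D_T+2]\le2e^{2\sigma\kappa}$.

Finally, we convert information into selection bias as in Russo & Zou (2016). The output $\hat y$ is determined by $\mathcal F_T$, and $\mathbb E\,e^{\theta_y/2}=2$ under the prior. So (1) gives $\mathbb E[\theta_{\hat y}\mid\mathcal F_T]\le2(D_T+\ln2)\le2(D_T+2)$. Taking expectations proves the claim. ∎

These two lemmas give the lower bounds for simulation and for selection.

**Theorem 6.6.** *Let $\mathcal M$ be the $\epsilon$-DP exponential mechanism for an instance that admits scale $4/\epsilon$.*

1. *If a Gaussian protocol with budget $\rho$ simulates $\mathcal M$ within $\beta\ge0$, then*
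$$\rho\ge\frac{\epsilon^2}{224}\ln\frac1{4\beta+220/N}.$$
2. *If $N\ge2000$ and a Laplace protocol with budget $\kappa$ simulates $\mathcal M$ within $1/2$, then*
$$\kappa\ge\frac\epsilon8\ln\frac{\ln N}{64}.$$

*Proof.* With $\sigma=4/\epsilon$, we have $\pi_{x(\theta)}(y)\propto e^{2\theta_y}$. When $\max_y\theta_y\ge\ln N-1$, the normalising constant is at least $N^2/e^2$, so
$$\pi_{x(\theta)}\{y:\theta_y\le t\}\le e^{2t+2}/N. \tag{8}$$

For part 1, take $t=1$. The event $A$ of Lemma 6.4 has probability at most $e^4/N\le55/N$ under $\mathcal M$. Under the protocol, its probability is therefore at most $\beta+55/N$. Lemma 6.4 gives $\frac14e^{-224\rho/\epsilon^2}\le\beta+55/N$, which rearranges to the claim.

For part 2, take $t=\frac14\ln N$. By (7) and (8), the output $y$ of $\mathcal M$ has $\theta_y>t$ with probability at least $1-e^{-e}-e^2/\sqrt N\ge3/4$. For the protocol, this probability is at least $1/4$, so $\mathbb E\,\theta_{\hat y}\ge\frac1{16}\ln N$. Lemma 6.5 gives $4e^{8\kappa/\epsilon}\ge\frac1{16}\ln N$. ∎

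**Theorem 6.7.** *In each part below, assume that the instance admits the stated scale $\sigma$.*

1. *Let $N\ge55$, $0<\beta\le1/8$ and $\sigma=\sqrt{\ln(1/\beta)/(56\rho)}$. Every Gaussian protocol with budget $\rho$ has, on some dataset, error at least $\frac12\sigma\ln N$ with probability greater than $\beta$.*
2. *Let $\ln N\ge64$ and $\sigma=\ln\ln N/(4\kappa)$. Every Laplace protocol with budget $\kappa$ has, on some dataset, expected error at least $\frac12\sigma\ln N$.*

*Proof.* The error on $x(\theta)$ is $\sigma(\max_y\theta_y-\theta_{\hat y})$. On the event $A$, this is at least $\sigma(\ln N-2)\ge\frac12\sigma\ln N$. Lemma 6.4 gives $\Pr(A)\ge\frac14\beta^{1/4}>\beta$, which proves part 1.

For part 2, we have $\mathbb E\max_y\theta_y=\sum_{i\le N}1/i\ge\ln N$. Lemma 6.5 gives $\mathbb E\,\theta_{\hat y}\le4\sqrt{\ln N}\le\frac12\ln N$. In both parts, the bound holds on average over $\theta$, and hence for some $\theta$. ∎

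Taking $\beta=1/8$ in Theorem 6.7 bounds the expected error of Gaussian protocols. Theorem 6.6 also bounds the expected cost of exact simulation: by Markov's inequality, an exact simulator of expected cost at most $c$ can be stopped to give a simulator within $\beta$ with budget $c/\beta$. We apply this with $\beta=1/8$ for Gaussian noise and $\beta=1/2$ for Laplace noise. Together with Section 5 and the first instance of Lemma 6.2, this proves the following.

**Corollary 6.8.** *Let $N$ be above an absolute constant, and let $\epsilon,\rho,\kappa,\beta$ be below an absolute constant. In the worst case over neighbour relations and over problems with $N$ outputs, the optimal rates are:*

| Task | Noise | Optimal rate |
|---|---|---|
| Expected cost of exact simulation of $\epsilon$-DP | Gaussian | $\Theta(\epsilon^2)$ |
| Budget for simulation within $\beta$ | Gaussian | $\Theta(\epsilon^2\log\min\{N,1/\beta\})$ |
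| Expected cost of exact simulation of $\epsilon$-DP | Laplace | $\Theta(\epsilon\log\log N)$ |
| Expected selection error | Gaussian | $\Theta(\log N/\sqrt\rho)$ |
| Selection error at confidence $1-\beta$ | Gaussian | $\Theta(\log N\sqrt{\log(1/\beta)/\rho})$ |
| Expected selection error | Laplace | $\Theta(\log N\log\log N/\kappa)$ |

**Limitations.** The upper bounds hold for every neighbour relation and all privacy parameters. For add/remove neighbours, our lower bounds need $\sigma\ge6N$, which means small privacy parameters. This rules out better rates that hold uniformly in those parameters, but it leaves the case of constant privacy parameters and growing $N$ open for that relation. The lower bounds concern scalar queries, as in Definition 3.1.

The simulator evaluates densities at $\mathrm{poly}(K)$ points and uses the constant $w$ exactly. The number of points is polynomial in $N$ for selection, but it can be exponential in the dataset size for a general mechanism. We have not optimised the constants.

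## 7 Discussion

The same search is used for both kinds of noise, and the difference between the results comes from how costs add. Phase $j$ makes about $2^j$ queries of sensitivity about $2^{-j}\epsilon$. The squares of these sensitivities have a bounded sum over any number of phases. The sensitivities themselves add up to a constant multiple of $\epsilon$ in each phase, and there are about $\log\log N$ phases. Lemma 6.5 shows that no Laplace protocol avoids this.

The factor $\log(1/\beta)$ is paid only once when mechanisms are composed. Consider $k$ adaptively chosen $\epsilon$-DP mechanisms on datasets of a given size. Each attempt succeeds with conditional probability above $1/20$. By a Chernoff bound, $\lceil40k+160\ln(1/\beta)\rceil$ attempts give $k$ successes except with probability $\beta$. So the whole composition can be simulated within $\beta$ with Gaussian budget $O(\epsilon^2(k+\log(1/\beta)))$. For $k\ge\log(1/\beta)$, this is within a constant factor of the usual zCDP bound $k\epsilon^2/2$.

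For a single selection at high confidence, the exponential mechanism remains strictly stronger. With $\epsilon=\sqrt{2\rho}$, it is $\rho$-zCDP and has error $O(\log N/\sqrt\rho)$ with probability $1-1/N$. At the same confidence, every Gaussian protocol has worst-case error $\Omega(\log^{3/2}N/\sqrt\rho)$. By the calculation in Appendix A.3, Steinke's original tree algorithm is therefore optimal at that confidence.

## 8 Conclusion

We proved that adaptive Gaussian queries simulate every pure DP algorithm on datasets of a given size exactly, with a constant-factor loss in the expected privacy cost. We also found the optimal cost under a fixed budget and under Laplace noise. These results give the optimal error of private selection by noise addition, and they extend noise-addition algorithms to infinite candidate sets.

Two questions remain. The first is whether the factor $\log(1/\beta)$ is needed for ordinary datasets at constant $\epsilon$, or when vector-valued queries are allowed. The second is which efficient pure DP algorithms have efficient Gaussian simulations.

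## Impact Statement

This work is theoretical and concerns which primitives are needed to build private learning algorithms. Because of its constants and running time, the simulator is not meant to replace existing mechanisms in practice.

## A Deferred Proofs

### A.1 Proof of Lemma 2.3

The exponential distribution of mean 1 satisfies a Poincaré inequality with constant 4, and the inequality tensorises (Bakry et al., 2014, Chapter 4). That is, for every Lipschitz function $\varphi$ on $[0,\infty)^N$,
$$\mathrm{Var}\,\varphi(\theta)\le4\,\mathbb E\|\nabla\varphi(\theta)\|_2^2.$$
Taking $\varphi=g$ gives the variance bound.

For the exponential moment, first let $g$ be bounded with mean zero, and put $\Lambda(t)=\mathbb E\,e^{tg}$. Taking $\varphi=e^{tg/2}$ gives $\Lambda(t)-\Lambda(t/2)^2\le t^2\Lambda(t)$. For $0<t\le1/2$, it follows that
$$\ln\Lambda(t)\le2\ln\Lambda(t/2)-\ln(1-t^2)\le2\ln\Lambda(t/2)+\tfrac43t^2.$$
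Since $g$ has mean zero, $2^k\ln\Lambda(t/2^k)\to0$. Iterating therefore gives $\ln\Lambda(t)\le\frac83t^2$, so $\Lambda(1/2)\le e^{2/3}<2$.

For unbounded $g$, truncate it to $[-R,R]$, which keeps it 1-Lipschitz, and apply the bounded case to the centred truncation. Letting $R\to\infty$ and using Fatou's lemma completes the proof. ∎

### A.2 Proof of Lemma 3.5

It remains to treat a graph of diameter at most $n$, with $\mu=\pi_{x_0}$. Applying Definition 2.1 along a path gives $e^{-\epsilon n}\mu\le\pi_x\le e^{\epsilon n}\mu$ for every $x$.

Choose a refining sequence of finite partitions that generates the $\sigma$-algebra of $\mathcal Y$. Let $A_k(y)$ be the cell of the $k$th partition that contains $y$. The points that lie in some cell of $\mu$-measure zero form a $\mu$-null set, and on this set we put $f_x=1$ for all $x$. Elsewhere, put
$$f_x(y)=\limsup_{k\to\infty}\frac{\pi_x(A_k(y))}{\mu(A_k(y))}.$$
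By martingale convergence, $f_x$ is a density of $\pi_x$. Each ratio lies in $[e^{-\epsilon n},e^{\epsilon n}]$, and the ratios for neighbouring datasets differ by a factor of at most $e^\epsilon$. Both properties pass to the upper limit at every $y$. ∎

### A.3 Proof of Corollary 5.4, Part 3

First suppose that $\beta>1/N$. Choose $\epsilon=c\sqrt{\rho/\ln(2/\beta)}$ for a small absolute constant $c$. By Theorem 5.3, budget $\rho$ suffices to simulate the exponential mechanism with parameter $\epsilon$ within $\beta/2$. By Theorem 2.2, with probability at least $1-\beta$ the error is at most
$$\frac2\epsilon\ln\frac{2N}\beta\le\frac6\epsilon\ln N,$$
which is of the required order.

Now suppose that $\beta\le1/N$. We use the tree algorithm of Steinke (2025). Let $L=\lceil\log_2N\rceil$ and $\Delta=\sqrt{2\rho/L}$. Split the current candidates into nearly equal halves $A_0,A_1$, and query
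$$h(x)=\frac\Delta2\Big(\min_{y\in A_0}\ell_y(x)-\min_{y\in A_1}\ell_y(x)\Big).$$
Keep $A_1$ if the answer is positive, and $A_0$ otherwise. There are at most $L$ queries of sensitivity at most $\Delta$, so the budget is $\rho$.

The worse half is kept in round $t$ only if $|h(x)|\le|Z_t|$. In that case, the smallest remaining loss increases by at most $2|Z_t|/\Delta$. So the error is at most $(2/\Delta)\sum_{t\le L}|Z_t|$.

This sum is the maximum of the $2^L$ signed sums of the $Z_t$, each of which has law $\mathcal N(0,L)$. By a union bound, it exceeds $\sqrt{2L(L\ln2+\ln(1/\beta))}$ with probability at most $\beta$. Outside this event, the error is at most
$$2L\sqrt{\frac{L\ln2+\ln(1/\beta)}\rho}=O\Big(\log N\sqrt{\frac{\log(1/\beta)}\rho}\Big).\qquad∎$$

### A.4 Proof of Lemma 6.2, Part 2

Let $N'$ be the least power of two with $N'\ge N$, so $N'<2N$. Let $H\in\{-1,1\}^{N'\times N}$ consist of $N$ columns of a Hadamard matrix of order $N'$, so that $H^\top H=N'I$. Write $H_k$ for its $k$th row.

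Given $\theta$, put $c=-\sigma H\theta/N'$, and let $a_k$ be $c_k$ rounded towards zero. For each $k$, the dataset $x(\theta)$ contains $|a_k|$ copies of the record $\mathrm{sign}(a_k)H_k$ and one copy of the record $(c_k-a_k)H_k$. All records lie in $[-1,1]^N$. They sum to $H^\top c=-\sigma\theta$, so $\ell_y(x(\theta))=-\sigma\theta_y$.

Let $c'$ and $a'$ correspond to $\theta'$. The records for row $k$ can be changed from those of $x(\theta)$ to those of $x(\theta')$ with at most
$$|a_k-a_k'|+2\le|c_k-c_k'|+3$$
additions and removals. Also $\|c-c'\|_1\le\sqrt{N'}\,\|c-c'\|_2=\sigma\|\theta-\theta'\|_2$. Hence, for $\sigma\ge6N$,
$$d(x(\theta),x(\theta'))\le\sigma\|\theta-\theta'\|_2+3N'\le\sigma(\|\theta-\theta'\|_2+1).\qquad∎$$
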